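# The Price of Sparsity in Smooth Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squared 2-norm regularization is the usual way to make optimal transport (OT) smooth without making the plan dense. Yet it is fully dense for some costs, and so is every other fixed, finite, convex regularizer. We ask how much accuracy is lost when sparsity must be guaranteed for every cost and the regularizer may be random. We first show that, after independent exponential noise is subtracted from the cost, the number of cycles in the support of the plan is sub-Poisson, with a parameter set by the user and independent of the cost and the dimensions. We then prove a matching lower bound for all randomized strongly convex regularizers. For uniform marginals on $n$ points, the least approximation error compatible with $\gamma$-strong convexity and $s$ expected cycles is $(1+o(1))\,\gamma\left(\frac1{2n}+\frac{\log n}{s}\right)$. For arbitrary marginals, we determine this error within a factor of 3, and we identify the leading constant of the term due to sparsity.

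## 1 Introduction

Regularized OT has three competing goals: a smooth problem, a value close to that of the linear program, and a plan with few nonzeros. Entropic regularization (Cuturi, 2013) gives up the third. Blondel, Seguy and Rolet (2018) proposed the squared 2-norm and the group lasso in order to keep all three. They quantified the first two. In particular, their Theorem 1 confines the approximation error at strength $\gamma$ to an interval of length at most

$$\gamma\min\{H(a),H(b)\}\ \ \text{(entropy)},\qquad \tfrac\gamma2\min\{\|a\|^2,\|b\|^2\}\ \ \text{(squared 2-norm)},\tag{1}$$

where $a,b$ are the marginals and $H$ is the entropy. Sparsity was observed but not bounded.

No nontrivial bound can hold for all costs. A convex regularizer that is finite on the transportation polytope has a subgradient at $ab^\top$. With the negative of this subgradient as cost, the plan is the fully dense matrix $ab^\top$. This obstruction disappears if the regularizer is drawn at random, independently of the cost. We can then ask: *for a given smoothness and a given budget of nonzeros, what is the least approximation error, and which regularizer attains it?*

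**Our contributions.** We show that exponential noise gives direct control of the sparsity of the squared 2-norm formulation (§3). For any $s>0$ and any cost, the plan has at most $m+n-1+s$ nonzeros in expectation, with Poisson tails. The error is at most

$$\frac\gamma2\min\{\|a\|^2,\|b\|^2\}+\frac\gamma s\big(1+\min\{H(a),H(b)\}\big).$$

Both quantities in (1) appear. The extra error is essentially the entropic one divided by the number of additional nonzeros. The same argument bounds the number of active groups under the group lasso.

We then prove a lower bound for every randomized strongly convex regularizer, separable or not (§4). It matches the upper bound to leading order for uniform marginals, and within a universal factor for all marginals (§5). For $n$ uniform points, sparsity is free to leading order exactly when $s/(n\log n)\to\infty$. Along the way we find the Gaussian width of every transportation polytope up to an additive constant.

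**Notation.** Matrices are upper-case and their entries lower-case. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|T\|_0$ for the number of nonzeros. The matrix $Z$ always has i.i.d. standard Gaussian entries. The symbols $\kappa,\kappa_0,\kappa_1,\kappa_2$ denote universal constants.

## 2 Background

**Optimal transport.** Fix probability vectors $a\in\mathbb R^m$ and $b\in\mathbb R^n$ with positive entries, and let $\mathcal U:=\{T\ge0: T\mathbf 1=a,\ T^\top\mathbf 1=b\}$. For a cost $C\in\mathbb R^{m\times n}$ and a proper closed convex function $\Omega$ on $\mathcal U$, let

$$\mathrm{OT}(C):=\min_{T\in\mathcal U}\langle T,C\rangle,\qquad \mathrm{OT}_\Omega(C):=\min_{T\in\mathcal U}\langle T,C\rangle+\Omega(T).$$

Adding a constant to all entries of $C$ shifts both values equally, so the sign of the costs plays no role. If $\Omega$ is $\gamma$-strongly convex for $\|\cdot\|$, the minimizer $T_\Omega(C)$ is unique, equals $\nabla\mathrm{OT}_\Omega(C)$, and is $\frac1\gamma$-Lipschitz in $C$. Comparing minimizers gives

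$$\min\Omega\le \mathrm{OT}_\Omega(C)-\mathrm{OT}(C)\le\max\Omega,\qquad \langle T_\Omega(C),C\rangle-\mathrm{OT}(C)\le\max\Omega-\min\Omega.\tag{2}$$

**Cycles.** For $T\in\mathcal U$, let $L(T)$ be the space of matrices that have zero row and column sums and vanish wherever $T$ does. Set $\mathrm{cyc}(T):=\dim L(T)$. This is the number of independent cycles in the bipartite support graph of $T$. If that graph has $k$ components, then $\|T\|_0=m+n-k+\mathrm{cyc}(T)$. Hence

$$\max\{m,n\}+\mathrm{cyc}(T)\le\|T\|_0\le m+n-1+\mathrm{cyc}(T).$$

For generic marginals, $k=1$ for every plan and the right inequality is an equality.

**Definition 1** (Admissible regularizers). A random regularizer $\Omega$, whose law does not depend on $C$, is *$(\gamma,s)$-admissible* if every realization is $\gamma$-strongly convex, $\mathbb E|\mathrm{OT}_\Omega(0)|<\infty$, and $\mathbb E\,\mathrm{cyc}(T_\Omega(C))\le s$ for every $C$. Its error is

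$$\mathrm{err}(\Omega):=\sup_C\Delta(C)-\inf_C\Delta(C),\qquad \Delta(C):=\mathbb E\,\mathrm{OT}_\Omega(C)-\mathrm{OT}(C).$$

We write $\mathrm{err}^\star(\gamma,s)$ for the infimum of $\mathrm{err}(\Omega)$ over admissible $\Omega$.

The error is the length of the shortest interval containing all values of $\Delta$, as in (1). By (2), it is at most $\mathbb E[\max\Omega-\min\Omega]$.

**Three measures of the polytope.** Let $\ell_{ij}:=1-\log\max\{a_i,b_j\}$, and define

$$R^2:=\min_{T_0}\max_{T\in\mathcal U}\|T-T_0\|^2,\qquad w:=\mathbb E\max_{T\in\mathcal U}\langle T,Z\rangle,\qquad W:=\max_{T\in\mathcal U}\sum_{i,j}t_{ij}\sqrt{\ell_{ij}}.$$

Here $R$ is the circumradius of $\mathcal U$, a minimizer $T_0$ is its circumcenter, and $w$ is its Gaussian width. Since $\|T\|^2\le\min\{\|a\|^2,\|b\|^2\}$ on $\mathcal U$, the same bound holds for $R^2$. Jensen's inequality gives $W^2\le1+\min\{H(a),H(b)\}$, with equality for uniform marginals.

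## 3 Perturbed primal → Few cycles

We subtract noise from the cost and leave the rest of the problem unchanged. The smooth dual and semi-dual of Blondel et al. (2018), and their solvers, therefore still apply.

**Definition 2** (Perturbed primal). Let $\psi$ be proper, closed and convex, with domain in $\mathcal U$. Let $\Lambda$ have positive entries, and let the $\xi_{ij}$ be independent exponential variables with rates $\lambda_{ij}$. We set

$$T^\star:=\operatorname*{argmin}_{T\in\mathcal U}\ \langle T,C-\xi\rangle+\psi(T)+\frac\gamma2\|T\|^2.$$

### 3.1 A Poisson bound

Call a direction $D$ *flat* at $T$ if $\psi$ is finite and affine on the segment $[T-\epsilon D,T+\epsilon D]$ for some $\epsilon>0$.

**Theorem 1** (Poisson bound). *Let $N$ be the dimension of the span of the flat directions at $T^\star$, and let $s:=\gamma\max_{T\in\mathcal U}\langle T,\Lambda\rangle$. For every cost $C$,*

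$$\mathbb E\,(1+u)^N\le e^{us}\qquad\forall u\ge0.$$

*In particular, $\mathbb EN\le s$, and $\mathbb P(N\ge k)\le e^{-s}(es/k)^k$ for $k\ge s$.*

The proof is in Appendix A.1. The bound $e^{us}$ is the generating function of the Poisson law with mean $s$. If all rates equal $\lambda$, then $s=\gamma\lambda$, whatever the marginals and the dimensions.

**Squared 2-norm.** Take $\psi=0$ on $\mathcal U$. The flat directions form $L(T^\star)$, so $N=\mathrm{cyc}(T^\star)$ and $\|T^\star\|_0\le m+n-1+N$.

**Group lasso.** Let $\mathcal G$ be a partition of the rows, and take $\psi(T)=\gamma\mu\sum_j\sum_{G\in\mathcal G}\|(t_{ij})_{i\in G}\|$ on $\mathcal U$. Suppose that $B$ blocks $(G,j)$ of $T^\star$ are nonzero. The directions that rescale these blocks form a space of dimension $B$, along which the penalty is locally affine. Preserving the marginals imposes at most $m+n-1$ independent conditions. Hence $B\le m+n-1+N$.

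### 3.2 Approximation error

**Proposition 1** (Error of the perturbed primal). *Let $\Omega(T)=\frac\gamma2\|T-T_0\|^2-\langle\xi,T\rangle$. Both choices below are $(\gamma,s)$-admissible and satisfy the stated bound.*

| Choice | $T_0$ | $\lambda_{ij}$ | Bound on $\frac1\gamma\mathbb E[\max\Omega-\min\Omega]$ |
|---|---|---|---|
| Constant rates | $0$ | $s/\gamma$ | $\frac12\min\{\Vert a\Vert^2,\Vert b\Vert^2\}+\frac1s\big(1+\min\{H(a),H(b)\}\big)$ |
| Adapted rates | circumcenter | $s\sqrt{\ell_{ij}}/(\gamma W)$ | $\frac12R^2+\frac1sW(W+1)$ |

The proof is in Appendix A.2. By (2), a single draw of $\xi$ controls the value error and the excess transport cost for all $C$ simultaneously. The sparsity guarantee, in contrast, holds for each fixed $C$.

### 3.3 Limit law

The Poisson bound is attained in the limit for every bounded sequence of costs.

**Proposition 2** (Poisson limit). *Let $m=n$ and let $a,b$ be uniform. Fix $\gamma,s>0$, and take $\psi=0$ on $\mathcal U$ and $\lambda_{ij}=s/\gamma$. If the costs satisfy $\|C_n\|_\infty=o(\log n)$, then $\mathrm{cyc}(T^\star)$ converges in distribution to the Poisson law with mean $s$.*

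The proof is in Appendix A.3. All vertices of $\mathcal U$ have the same norm here. So, almost surely, $T^\star$ has no cycle if and only if it solves the linear program with cost $C_n-\xi$. The probability of this exact recovery thus tends to $e^{-s}$.

## 4 Few cycles → Large error

We now show that no regularizer does much better. The starting point is that a plan with few cycles can respond to the cost in few directions.

**Lemma 1** (Trace bound). *Let $F:\mathbb R^{m\times n}\to\mathcal U$ be $\frac1\gamma$-Lipschitz. Wherever $F$ is differentiable, the range of its Jacobian $J(X)$ lies in $L(F(X))$. Moreover, for $\tau>0$,*

$$\mathbb E\langle F(\tau Z),Z\rangle=\tau\,\mathbb E\operatorname{tr}J(\tau Z)\le\frac\tau\gamma\,\mathbb E\,\mathrm{cyc}(F(\tau Z)).$$

*Proof.* The marginals of $F$ are constant. An entry of $F$ that vanishes at $X$ is minimal there, so its derivative is zero. This proves the first claim. Thus $J(X)$ has rank at most $\mathrm{cyc}(F(X))$ and operator norm at most $1/\gamma$, which bounds its trace. The equality is Gaussian integration by parts (Stein, 1981). ∎

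To turn this into an error bound, we move the cost in two steps. A Gaussian step is hard to follow with few cycles. A further step toward an unpredictable plan is hard to follow smoothly.

**Theorem 2** (Two-step lower bound). *Let $V\in\mathcal U$ be any random plan defined jointly with $Z$, such that $\mathbb E\langle V,Z\rangle\ge0$. Then*

$$\frac{\mathrm{err}^\star(\gamma,s)}{\gamma}\ \ge\ \frac12\,\mathbb E\big\|V-\mathbb E[V\mid Z]\big\|^2+\frac{\big(\mathbb E\langle V,Z\rangle\big)^2}{2s}.$$

The proof is in Appendix A.4.

## 5 The optimal trade-off

**Arbitrary marginals.** Our first comparison of the two bounds needs no assumption on $a$ and $b$.

**Theorem 3** (Optimal error, all marginals). *For all $a,b$ and all $\gamma,s>0$,*

$$\max\left\{\frac{R^2}2,\frac{w^2}{2s}\right\}\le\frac{\mathrm{err}^\star(\gamma,s)}\gamma\le\frac{R^2}2+\frac{\min\{w^2,\,W(W+1)\}}s.$$

*Moreover, $|w-\sqrt2\,W|\le\kappa$ for a universal constant $\kappa$.*

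The proof is in Appendix A.5. The two sides never differ by more than a factor of 3. As $W\to\infty$, both $w^2/2$ and $W(W+1)$ are $(1+o(1))W^2$. The adapted rates are then optimal within a factor of $2+o(1)$ for every $s$. They are asymptotically optimal when sparsity is the binding constraint:

$$\mathrm{err}^\star(\gamma,s)=(1+o(1))\,\frac{\gamma W^2}s\qquad\text{if }W\to\infty\text{ and }sR^2=o(W^2).$$

**Uniform marginals.** Here the two terms add, and we obtain the whole curve.

**Theorem 4** (Optimal error, uniform marginals). *Let $a,b$ be uniform, with $n$ a multiple of $m$. As $m\to\infty$, uniformly in $n$, $\gamma$ and $s$,*

$$\mathrm{err}^\star(\gamma,s)=(1+o(1))\,\gamma\left(\frac1{2n}+\frac{\log m}s\right).$$

*The squared 2-norm with constant-rate exponential noise attains this value.*

The proof is in Appendix A.6. For $m=n$, a budget of $kn$ cycles multiplies the unconstrained optimum $\gamma/(2n)$ by $1+2\log n/k$, to leading order. Plans with $O(n)$ nonzeros must therefore lose a factor of order $\log n$.

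**Beyond regularization.** Up to a constant, the same limit applies to any stable method for computing plans.

**Proposition 3** (Arbitrary Lipschitz maps). *Let $F:\mathbb R^{m\times n}\to\mathcal U$ be a random $\frac1\gamma$-Lipschitz map with $\mathbb E\,\mathrm{cyc}(F(C))\le s$ for every $C$. Then*

$$\sup_C\ \mathbb E\langle F(C),C\rangle-\mathrm{OT}(C)\ \ge\ \frac\gamma4\max\left\{R^2,\frac{w^2}s\right\}.$$

*A randomly centered squared 2-norm achieves this within a factor of 6.*

The proof is in Appendix A.7.

## 6 Related work

**Sparsity of regularized OT.** González-Sanz and Nutz (2024) give the exact, cost-dependent threshold below which the quadratically regularized plan solves the linear program. For continuous marginals and quadratic cost, the width of the support is studied by Wiesel and Xu (2024), González-Sanz, Gvalani and Koch (2026), and González-Sanz and Nutz (2026), among others. Those results rely on the geometry of the cost, while ours count nonzeros for arbitrary costs.

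Closest in aim are Liu, Puigcerver and Blondel (2023), who impose cardinality constraints on the columns and observe a trade-off between sparsity and smoothness. Their columns may violate the constraint in case of ties, and they give no lower bound. To our knowledge, the optimal trade-off had not been determined.

**Optimal smoothing.** Samakhoana and Grimmer (2025) characterize the best Euclidean smoothings of any sublinear function. Their result gives the value $\gamma R^2/2$ in the absence of a sparsity constraint, so that term is not new. Kumabe and Yoshida (2023) study accuracy against Lipschitz continuity for randomized graph algorithms, with stability measured between output distributions.

**Perturbed optimizers.** Adding noise before a Euclidean projection is an existing device (Paulus et al., 2020), as is smoothing by averaging perturbed solutions (Berthet et al., 2020). What we add is the Poisson bound and the optimality of the construction. The near-invariance of the exponential density under shifts is the key idea of Kalai and Vempala (2005).

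**Random projections and assignments.** The link between the divergence of a projection and the dimension of the face it reaches is classical in statistics (Meyer and Woodroofe, 2000). The change of variables in Theorem 1 is in the spirit of Steiner's formula and of the generating functions for intrinsic volumes in Lotz et al. (2018). For uniform marginals with $m=n$, the asymptotics $w\sim\sqrt{2\log n}$ are known (Mordant and Segers, 2020). Our Lemma 3 is a randomized form of the standard greedy argument for that problem.

## 7 Conclusion

Guaranteed sparsity in smooth OT has a price of order $\gamma w^2/s$, and the squared 2-norm with a random center is an optimal way to pay it. For non-uniform marginals with large $W$, our bounds still differ by a factor of up to $2+o(1)$ in the crossover range $sR^2\asymp W^2$. We do not know whether the two terms always add there. The corresponding question for strong convexity in the 1-norm is also open.

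# Appendix

## A Proofs

We use two standard facts (Evans and Gariepy, 1992). Lipschitz maps are differentiable almost everywhere. If $\Psi$ is an injective Lipschitz map of a Euclidean space into itself, $A$ is Borel and $p\ge0$ is measurable, the area formula gives

$$\int_Ap(\Psi(x))\,|\det\nabla\Psi(x)|\,dx=\int_{\Psi(A)}p(y)\,dy.$$

### A.1 Proof of Theorem 1

Let $P_\gamma(X):=\operatorname{argmax}_T\ \langle T,X\rangle-\psi(T)-\frac\gamma2\|T\|^2$, so that $T^\star=P_\gamma(\xi-C)$. This map is monotone and $\frac1\gamma$-Lipschitz. It is characterized by

$$T=P_\gamma(X)\iff X-\gamma T\in\partial\psi(T).\tag{3}$$

**Lemma 2** (Spectrum of the Jacobian). *Suppose that $P_\gamma$ has a Jacobian $J$ at $X$, and let $T=P_\gamma(X)$. All eigenvalues of $J$ have nonnegative real part, and $JD=D/\gamma$ for every flat direction $D$ at $T$. If $\psi=0$ on $\mathcal U$, then $1/\gamma$ has multiplicity $\mathrm{cyc}(T)$ and the other eigenvalues are zero.*

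*Proof.* Monotonicity gives $\langle JD,D\rangle\ge0$ for all $D$, which implies the first claim.

Let $D$ be flat and put $Y=X-\gamma T$. By (3), the function $\psi-\langle Y,\cdot\rangle$ is minimal at $T$. It is affine on a segment with midpoint $T$ and direction $D$, so it is constant on that segment. Hence $Y\in\partial\psi(T+\epsilon D)$ for small $|\epsilon|$. By (3) again, $P_\gamma(X+\gamma\epsilon D)=T+\epsilon D$, so $JD=D/\gamma$.

If $\psi=0$ on $\mathcal U$, then $J$ acts as $1/\gamma$ on $L(T)$, and its range lies in $L(T)$ by Lemma 1. ∎

**Proof of the theorem.** Fix $u\ge0$ and define

$$\Psi(\xi):=\xi+u\gamma\,P_\gamma(\xi-C).$$

This map is Lipschitz. It is injective because monotonicity gives $\langle\Psi(\xi)-\Psi(\xi'),\xi-\xi'\rangle\ge\|\xi-\xi'\|^2$. By Lemma 2, almost everywhere, all eigenvalues of $\nabla\Psi$ have modulus at least 1 and at least $N$ of them equal $1+u$. Thus $|\det\nabla\Psi|\ge(1+u)^N$.

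Let $A$ be the nonnegative orthant and let $p$ be the density of $\xi$, proportional to $e^{-\langle\Lambda,\xi\rangle}$ on $A$. Plans are nonnegative, so $\Psi(A)\subseteq A$. For $\xi\in A$,

$$p(\Psi(\xi))=p(\xi)\,e^{-u\gamma\langle\Lambda,T^\star\rangle}\ge p(\xi)\,e^{-us}.$$

The area formula now yields

$$e^{-us}\,\mathbb E(1+u)^N\le\int_Ap(\Psi(\xi))\,|\det\nabla\Psi(\xi)|\,d\xi=\int_{\Psi(A)}p\le1.\tag{4}$$

For the mean, use $1+uN\le(1+u)^N$ and let $u\to0$. For the tail, apply Markov's inequality with $u=k/s-1$. ∎

### A.2 Proof of Proposition 1

Up to a constant, recentering at $T_0$ amounts to replacing $C$ by $C-\gamma T_0$. Both choices of rates satisfy $\gamma\max_{T\in\mathcal U}\langle T,\Lambda\rangle=s$. Theorem 1 therefore gives admissibility.

The quadratic part of $\Omega$ varies over $\mathcal U$ by at most $\frac\gamma2\min\{\|a\|^2,\|b\|^2\}$ in the first case and $\frac\gamma2R^2$ in the second. Since $\xi\ge0$, the linear part varies by at most $\max_T\langle T,\xi\rangle$.

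Write $\xi_{ij}=\eta_{ij}/\lambda_{ij}$ with $\eta_{ij}$ standard exponential, and let $\theta_{ij}=\ell_{ij}-1\ge0$. Every $T\in\mathcal U$ has $t_{ij}\le\min\{a_i,b_j\}$, so

$$\langle T,\xi\rangle\le\sum_{i,j}\frac{t_{ij}\theta_{ij}}{\lambda_{ij}}+\sum_{i,j}\frac{\min\{a_i,b_j\}\,[\eta_{ij}-\theta_{ij}]_+}{\lambda_{ij}}.$$

Since $\mathbb E[\eta_{ij}-\theta_{ij}]_+=e^{-\theta_{ij}}=\max\{a_i,b_j\}$, we get

$$\mathbb E\max_{T\in\mathcal U}\langle T,\xi\rangle\le\max_{T\in\mathcal U}\sum_{i,j}\frac{t_{ij}\theta_{ij}}{\lambda_{ij}}+\sum_{i,j}\frac{a_ib_j}{\lambda_{ij}}.$$

For constant rates, use $\sum t_{ij}\theta_{ij}\le\min\{H(a),H(b)\}$. For adapted rates, use $\theta_{ij}/\sqrt{\ell_{ij}}\le\sqrt{\ell_{ij}}$ and $\ell_{ij}\ge1$, which bound the right side by $\frac{\gamma W}s(W+1)$. ∎

### A.3 Proof of Proposition 2

After rescaling the objective, we may assume that $\gamma=s$ and that the $\xi_{ij}$ are standard exponential. Write $C=C_n$. Fix $u>0$, take $n\ge\max\{us,8\}$, and let $Q(\xi):=P_{(1+u)s}(\xi-C)$.

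By (3), $\Psi$ is a bijection with inverse $\xi\mapsto\xi-us\,Q(\xi)$. By Lemma 2 and because the rates are constant, the first inequality in (4) is an equality. Therefore

$$e^{-us}\,\mathbb E(1+u)^{\mathrm{cyc}(T^\star)}=\mathbb P\big(\xi_{ij}\ge us\,q_{ij}(\xi)\ \text{ for all }i,j\big).\tag{5}$$

We show that the right side tends to 1.

By monotonicity, $q_{ij}$ is nondecreasing in $\xi_{ij}$. Let $\bar q_{ij}$ be its value when $\xi_{ij}$ is replaced by 1; this is independent of $\xi_{ij}$. Since $us\,q_{ij}\le us/n\le1$, the event $\xi_{ij}<us\,q_{ij}$ implies $\xi_{ij}<us\,\bar q_{ij}$. It thus has probability at most $us\,\mathbb E\bar q_{ij}$. Also,

$$\mathbb E\big[q_{ij}\mathbf 1\{1\le\xi_{ij}\le2\}\big]\ge(e^{-1}-e^{-2})\,\mathbb E\bar q_{ij}\ge\tfrac15\,\mathbb E\bar q_{ij}.$$

By a union bound, the event in (5) fails with probability at most $5us\,\mathbb E\rho$, where $\rho:=\sum_{i,j}q_{ij}\mathbf 1\{\xi_{ij}\le2\}$.

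To bound $\mathbb E\rho$, note that $\xi_{ij}\le\log n-(\log n-2)\mathbf 1\{\xi_{ij}\le2\}+[\xi_{ij}-\log n]_+$. With $q_{ij}\le1/n$, this gives

$$\mathbb E\langle Q,\xi\rangle\le\log n-(\log n-2)\,\mathbb E\rho+1.$$

In the other direction, match each column in turn to its best unused row. The maximum of $r$ standard exponentials has mean at least $\log r$, so $\mathbb E\max_T\langle T,\xi\rangle\ge\frac1n\log n!\ge\log n-1$. Optimality of $Q$ then gives

$$\mathbb E\langle Q,\xi\rangle\ge\log n-1-2\|C\|_\infty-\frac{(1+u)s}{2n}.$$

Comparing the last two displays shows that $\mathbb E\rho\to0$.

Hence $\mathbb Ez^{\mathrm{cyc}(T^\star)}\to e^{s(z-1)}$ for all real $z>1$. By Theorem 1, these polynomials are uniformly bounded on every complex disc. Vitali's theorem gives locally uniform convergence, and hence convergence of their coefficients. ∎

### A.4 Proof of Theorem 2

Let $\Omega$ be admissible and independent of $(Z,V)$. Put $h(X):=\max_{T\in\mathcal U}\langle T,X\rangle$ and $f(X):=-\mathbb E\,\mathrm{OT}_\Omega(-X)$, so that $\Delta(-X)=h(X)-f(X)$. The gradient $\nabla f(X)=\mathbb E\,T_\Omega(-X)$ is bounded and $\frac1\gamma$-Lipschitz.

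Apply Lemma 1 to $X\mapsto T_\Omega(-X)$ for each realization of $\Omega$, and then average. Admissibility gives

$$\frac d{d\tau}\,\mathbb Ef(\tau Z)=\mathbb E\langle\nabla f(\tau Z),Z\rangle\le\frac{\tau s}\gamma,\qquad\text{so}\qquad\mathbb Ef(\tau Z)\le f(0)+\frac{\tau^2s}{2\gamma}.$$

Write $\bar V=\mathbb E[V\mid Z]$, $v=\mathbb E\|V-\bar V\|^2$ and $g=\mathbb E\langle V,Z\rangle$. Let $X:=\tau Z+\gamma(V-\bar V)$. The second term has conditional mean zero given $Z$, so smoothness of $f$ gives

$$\mathbb Ef(X)\le\mathbb Ef(\tau Z)+\frac\gamma2v.$$

On the other hand, $\mathbb Eh(X)\ge\mathbb E\langle V,X\rangle=\tau g+\gamma v$. Since $h(0)=0$,

$$\mathrm{err}(\Omega)\ge\mathbb E\,\Delta(-X)-\Delta(0)\ge\tau g-\frac{\tau^2s}{2\gamma}+\frac\gamma2v.$$

Choose $\tau=\gamma g/s$. ∎

### A.5 Proof of Theorem 3

We need two lemmas on Gaussian assignments. Let $\nu_r$ be the expected maximum of $r$ independent standard Gaussians. Since $\nu_r-\sqrt{2\log r}\to0$, there is a constant $\kappa_0\ge0$ with $\nu_r\ge\sqrt{2\log r}-\kappa_0$ for all $r\ge1$. Let $\kappa_1=\kappa_0+\sqrt2$.

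**Lemma 3** (An unpredictable, nearly optimal assignment). *Let $Z$ be $q\times q$ and let $K\ge1$. There is a random permutation $\pi$ such that*

$$\frac1q\,\mathbb E\sum_jz_{\pi(j),j}\ge\sqrt{2\log q}-\sqrt{2\log K}-\kappa_1,\qquad\frac1q\sum_j\max_i\mathbb P(\pi(j)=i\mid Z)\le\frac1K+\frac{1+\log q}q.$$

*Proof.* Process the columns in order. When $r$ rows are still unused, draw a uniformly random subset of $\lceil r/K\rceil$ of them, using fresh randomness. Match the current column to the row of this subset with the largest entry.

The subset is independent of the current column, so the chosen entry has mean $\nu_{\lceil r/K\rceil}$. We have

$$\sqrt{\log q}\le\sqrt{\log\lceil r/K\rceil}+\sqrt{\log K}+\sqrt{\log(q/r)}.$$

Also $\frac1q\sum_{r=1}^q\sqrt{\log(q/r)}\le\big(\frac1q\log(q^q/q!)\big)^{1/2}\le1$. This gives the first bound.

Given $Z$ and the past, a fixed row belongs to the subset with probability at most $\lceil r/K\rceil/r\le1/K+1/r$. Averaging over $r$ gives the second bound. ∎

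**Lemma 4** (Width of the transportation polytope). *There is a universal constant $\kappa$ with $w\ge\sqrt2\,W-\kappa$.*

*Proof.* Let $T\in\mathcal U$ attain $W$. For each integer $k\ge1$, let $T^{(k)}$ keep the entries of $T$ with $k\le\ell_{ij}<k+1$, and let $M_k$ be its total mass. Any row or column used by $T^{(k)}$ has marginal mass at most $\delta_k:=e^{1-k}$.

Call $k$ *heavy* if $k\ge4$ and $M_k\ge k^{-2}$. Then

$$W\le\sum_{k\text{ heavy}}M_k\sqrt{k+1}+2+\sum_{k\ge4}k^{-2}\sqrt{k+1}.\tag{6}$$

Fix a heavy $k$ and set $q=\lfloor M_k/\delta_k\rfloor$. As $e^{k-1}/k^2\ge1$, we have $q\ge e^{k-1}/(2k^2)$. Hence

$$\sqrt{k+1}-\sqrt{\log q}\le\frac{2+\log(2k^2)}{\sqrt{k+1}}\le3.$$

Partition $[0,M_k)$ into consecutive half-open intervals whose lengths are the row sums of $T^{(k)}$. Let $i(x)$ be the row whose interval contains $x$. Define $j(x)$ in the same way from the column sums.

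For $x\in[0,\delta_k)$, consider the points $x_p=x+(p-1)\delta_k$ for $p=1,\dots,q$. No interval is longer than $\delta_k$, so these points lie in distinct rows and in distinct columns. They therefore select a $q\times q$ submatrix of $Z$. Let $\pi_x$ be its maximum-weight assignment. With $e_i$ denoting basis vectors, define

$$V^{(k)}:=\int_0^{\delta_k}\sum_{p=1}^qe_{i(x_{\pi_x(p)})}\,e_{j(x_p)}^\top\,dx+\int_{q\delta_k}^{M_k}e_{i(x)}\,e_{j(x)}^\top\,dx.$$

This nonnegative matrix has the same marginals as $T^{(k)}$, and its second term is deterministic. Apply Lemma 3 with $K=1$, and put $\kappa_2=\kappa_1+3\sqrt2$. Then

$$\mathbb E\langle V^{(k)},Z\rangle\ge q\delta_k\big(\sqrt{2\log q}-\kappa_1\big)\ge(M_k-\delta_k)\sqrt{2(k+1)}-\kappa_2M_k.$$

For all other $k$, set $V^{(k)}=T^{(k)}$, which contributes zero in expectation. The sum $\sum_kV^{(k)}$ lies in $\mathcal U$, so

$$w\ge\sqrt2\sum_{k\text{ heavy}}M_k\sqrt{k+1}-\kappa_2-\sum_{k\ge4}\delta_k\sqrt{2(k+1)}.$$

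The last series converges, as does the one in (6). Combining the two displays proves the lemma. ∎

**Proof of the theorem.** *Lower bound.* In Theorem 2, first let $V$ maximize $\langle\cdot,Z\rangle$ over $\mathcal U$. This gives $w^2/(2s)$.

Next, let $V$ range over random vertices of $\mathcal U$. The minimax theorem gives

$$R^2=\min_{T_0}\max_V\mathbb E\|V-T_0\|^2=\max_V\mathbb E\|V-\mathbb EV\|^2.\tag{7}$$

Taking a maximizing $V$, independent of $Z$, in Theorem 2 gives $R^2/2$.

*Upper bound.* The bound with $W(W+1)$ is Proposition 1. For the bound with $w^2$, we may assume $w>0$, since otherwise $\mathcal U$ is a point. Let $T_0$ be the circumcenter and take

$$\Omega(T)=\frac\gamma2\|T-T_0\|^2-\tau\langle Z,T\rangle,\qquad\tau=\frac{\gamma w}s.\tag{8}$$

The plan is $P_\gamma(\tau Z+\gamma T_0-C)$ with $\psi=0$ on $\mathcal U$. By Lemma 2, the Jacobian of $P_\gamma$ has trace $\mathrm{cyc}/\gamma$ almost everywhere. The equality in Lemma 1 then gives

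$$\frac\tau\gamma\,\mathbb E\,\mathrm{cyc}(T_\Omega(C))=\mathbb E\langle T_\Omega(C),Z\rangle\le w,$$

so $\Omega$ is admissible. Moreover,

$$0\le\mathrm{OT}_\Omega(C)-\mathrm{OT}(C-\tau Z)\le\frac{\gamma R^2}2,\qquad-\tau w\le\mathbb E\,\mathrm{OT}(C-\tau Z)-\mathrm{OT}(C)\le0.$$

Hence $\mathrm{err}(\Omega)\le\gamma R^2/2+\gamma w^2/s$.

*Width.* Multiply the bounds just proved by $s$ and let $s\to0$. This gives $w^2/2\le W(W+1)$, so $w\le\sqrt2\,(W+\frac12)$. Lemma 4 supplies the other direction. ∎

### A.6 Proof of Theorem 4

Proposition 1 with constant rates gives the upper bound $\gamma\left(\frac1{2n}+\frac{1+\log m}s\right)$.

For the lower bound, split the columns into $n/m$ blocks of size $m$. Apply Lemma 3 independently in each block, with $q=m$ and $K=\lceil\log m\rceil$. Let $V$ put mass $1/n$ on each matched pair. Then $V\in\mathcal U$, $\|V\|^2=1/n$, and

$$\mathbb E\langle V,Z\rangle\ge\sqrt{2\log m}-\sqrt{2\log K}-\kappa_1=(1-o(1))\sqrt{2\log m}.$$

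Each column of $\bar V=\mathbb E[V\mid Z]$ sums to $1/n$. The second bound of Lemma 3 therefore gives

$$\|\bar V\|^2\le\frac1n\sum_j\max_i\bar v_{ij}\le\frac1n\left(\frac1K+\frac{1+\log m}m\right).$$

Thus $\mathbb E\|V-\bar V\|^2=\frac1n-\mathbb E\|\bar V\|^2=(1-o(1))/n$. Both $o(1)$ terms depend on $m$ alone, and Theorem 2 concludes the proof. ∎

### A.7 Proof of Proposition 3

It suffices to bound the expected excess cost for a random $C$ independent of $F$.

First take $C=-\tau Z$. By Lemma 1, the expected excess is at least $\tau w-\tau^2s/\gamma$. This equals $\gamma w^2/(4s)$ at $\tau=\gamma w/(2s)$.

Next take $C=-X$, where $X=\frac\gamma2(V-\mathbb EV)$ and $V$ attains (7). Then $\mathbb E\max_T\langle T,X\rangle\ge\mathbb E\langle V,X\rangle=\gamma R^2/2$. The Lipschitz property gives

$$\mathbb E\langle F(-X),X\rangle\le\mathbb E\langle F(0),X\rangle+\frac1\gamma\,\mathbb E\|X\|^2=\frac{\gamma R^2}4.$$

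The expected excess is thus at least $\gamma R^2/4$.

Finally, let $\Omega$ be given by (8), and let $T'$ be a fixed optimal plan for $C$. Optimality of $T_\Omega(C)$ gives

$$\langle T_\Omega(C),C\rangle-\mathrm{OT}(C)\le\frac{\gamma R^2}2+\tau\langle Z,T_\Omega(C)-T'\rangle.$$

The right side has expectation at most $\gamma(R^2/2+w^2/s)$, which is at most six times the lower bound. ∎
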